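# Approximating the JPDA Filter over Many Scans Is #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Russell and Sastry proved that Markov chain Monte Carlo data association (MCMCDA) approximates one update of joint probabilistic data association (JPDA) in polynomial time. This paper determines how many updates such a guarantee can cover. We give a planar linear-Gaussian model with fixed noise, detection and clutter parameters in which estimating the association probabilities of the JPDA filter at scan $T$ to within $0.2$ is #P-hard in the worst case. This holds with or without Gaussian moment matching, and even when target labels are ignored. Unless the polynomial hierarchy collapses, JPDA is therefore harder to approximate in this model than the optimal Bayesian filter. When likelihoods stay an inverse polynomial away from the gate thresholds, we show that MCMCDA approximates the filter in time $2^{O(T)}$ times a polynomial. Under the randomized exponential time hypothesis, every algorithm needs a factor $2^{\Omega(T)}$, so the tractable horizon is exactly logarithmic. For specially designed finite-state models with perfect detection and no clutter, approximation is #P-hard even on data drawn from the model.

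## I. Introduction

A tracker that receives unlabeled measurements must account for the many ways of assigning them to targets. The optimal Bayesian filter sums over entire histories of assignments. The *joint probabilistic data association* (JPDA) filter [1] is the standard economical substitute. It sums over the assignments of the current scan only, keeps one marginal distribution per target, and treats these marginals as independent at the next scan.

There are two things one may mean by approximating JPDA:

- *Approximating an update.* The predicted distributions of the targets are given, and the association probabilities of one scan are wanted.
- *Approximating the filter.* The priors and $T$ scans are given, and the association probabilities that JPDA would compute at scan $T$ are wanted.

The first problem is well understood. Its exact version is as hard as the permanent [3], [4]. Building on the work of Jerrum and Sinclair [5], Oh, Russell and Sastry [2] proved that single-scan MCMCDA solves its approximate version in polynomial time, and they proposed the filter that uses MCMCDA at every scan. Recent samplers for matchings are much faster [6], but their guarantees also concern one update.

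The second problem is the one that such a filter faces, since each update is fed the errors of its predecessors. We know of no earlier hardness result for approximating it. The NP-hardness of multi-scan assignment [7] concerns the joint posterior that JPDA is designed to avoid. Boyen and Koller [8] bound the expected distance of a projected filter from the true posterior under a mixing assumption, which does not say whether two implementations of the projected filter agree. The literature on track coalescence [9], [10] studies the tendency of JPDA tracks to merge as a source of estimation error. Our results come from the way in which nearly merged tracks come apart.

Consider two stationary targets and two sites, with one measurement at each site in every scan. Suppose the odds in favor of one assignment are $o$. JPDA records these odds twice, once in each marginal, and multiplies the two records at the next scan. The odds become $o^2$, then $o^4$, and so on, although nothing new has been observed. After $T$ scans, the output reveals roughly the $T$-th binary digit of a quantity computed at the first scan. Sampling provides the leading digits of that quantity, but the later digits are #P-hard.

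We turn this observation into three results.

The first is an upper bound (Theorem 1). For fixed model parameters, and away from the gate thresholds, a scan magnifies errors by at most a constant factor, however many targets and measurements there are. Hence MCMCDA approximates the filter in polynomial time for logarithmically many scans.

The second is a lower bound on data generated by the model (Theorem 2). We design finite-state models, without clutter or missed detections, in which approximating JPDA on such data is #P-hard. In the same models, rejection sampling draws from the exact Bayesian posterior on 99% of the data.

The third and main result (Theorem 3) concerns worst-case inputs to a planar linear-Gaussian model whose parameters are absolute constants, so that the theorem of [2] applies to every update. Approximating the filter to within $0.2$ is #P-hard, and it takes time exponential in $T$ under the randomized exponential time hypothesis. Thus Theorem 1 is optimal up to the constant in the exponent. For MCMCDA itself, the exponential lower bound is unconditional and needs only seven targets. These results leave the single-scan theorem of [2] intact and show how far it can be extended.

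The idea that an unstable nonlinear map can expose an exponentially small, #P-hard difference is due to Abrams and Lloyd [11], in the setting of nonlinear quantum mechanics. We also use Valiant's interpolation method [12]. The upper bound relies on a recent covariance inequality of Chen, Chen and Zhang [13].

Section II defines the filter and the approximation problem, and Section III collects the known results that we use. The upper bound is given in Section IV and the lower bounds in Section V. Proofs of the lemmas are in the Appendix.

## II. The JPDA Filter

### A. Problem Formulation

There are $K$ targets, whose states $X^k_1,X^k_2,\dots$ are independent Markov chains. The law of $X_1^k$ is the *prior* of target $k$. Scan $t$ contains at most $N$ measurements $y_t^j$. A target in state $x$ is detected with probability $p_{\rm d}\in(0,1)$, and its measurement then has density $g(\cdot|x)\le\bar g$. False alarms have intensity $\lambda_{\rm f}>0$. Put
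$$\kappa=\frac{p_{\rm d}}{\lambda_{\rm f}(1-p_{\rm d})}.$$
As in [2], each target has a gate threshold $\delta^k$, and all thresholds are at least some $\delta>0$.

The filter holds a predicted law $p_k^t$ for each target, starting from the prior. It processes scan $t$ as follows.

*Step 1 (Validation):* Compute the likelihoods $L^t_{jk}=\int g(y^j_t|x)\,p^t_k(dx)$. The *validation graph* joins measurement $j$ to target $k$ when $L^t_{jk}\ge\delta^k$. This edge has weight $\kappa L^t_{jk}$.

*Step 2 (Association):* Give each matching of this graph a probability proportional to the product of its edge weights. Let $\beta^t_{jk}$ be the probability that $j$ is matched to $k$, and let $\beta^t_{0k}$ be the probability that $k$ is unmatched.

*Step 3 (Update and Prediction):* Multiply $p_k^t$ by
$$G_k^t(x)=\beta^t_{0k}+\sum_j\beta^t_{jk}\,\frac{g(y_t^j|x)}{L^t_{jk}},\tag{1}$$
where the sum is over validated measurements. Propagate the result through the dynamics to obtain $p_k^{t+1}$.

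This is the filter of [2, Section IV], and we call it the *mixture form*. In the classical *Gaussian form* [1], each updated law is replaced by the Gaussian with the same mean and covariance.

We also write $\bar\beta_j^t=\sum_k\beta^t_{jk}$. This is the probability that measurement $j$ is not a false alarm, and it does not depend on how the targets are labeled.

### B. Approximating the Filter

An algorithm *approximates the filter to within $\epsilon$* if, with probability at least $2/3$, it estimates every $\beta^T_{jk}$ with error at most $\epsilon$.

Gating is discontinuous, and we do not want hardness to arise merely from a likelihood that lies on a gate boundary. An instance has *margin* $\gamma\in(0,1]$ if the exact filter satisfies $|L^t_{jk}-\delta^k|\ge\gamma$ for all $j,k$ and all $t\le T$.

The *planar model* has states in $\mathbb R^2$ and
$$x^k_{t+1}=x^k_t+d^k+w^k_t,\qquad y=x^k_t+v,\qquad w_t^k\sim\mathcal N(0,I),\quad v\sim\mathcal N(0,rI).\tag{2}$$
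The parameters $r,p_{\rm d},\lambda_{\rm f},\delta$ are fixed. An instance lists Gaussian priors, known drifts $d^k$, thresholds $\delta^k\ge\delta$ and $T$ scans, all in rational numbers. An *instance of size $S$* is one that is written in $S$ bits, with padding allowed, and has margin $1/S$.

## III. Sampling and Counting Matchings

Single-scan MCMCDA is a Metropolis chain on matchings. Its proposals depend on the validation graph but not on the weights. We use the following consequence of its mixing time bound.

**Fact 1** ([2, Theorem 2]): Fix $p_{\rm d}$, $\lambda_{\rm f}$, and positive lower and upper bounds on the validated likelihoods. Empirical frequencies from independent runs of MCMCDA estimate all the vectors $(\beta_{jk})_{j\ge0}$ to within $\xi$ in $\ell_1$, with failure probability $\xi_0$, in time polynomial in $K$, $N$, $1/\xi$ and $\log(1/\xi_0)$.

The next fact is the case $b=1$ of [13, Theorem 4], in the covariance form derived in Section 1.1 of that paper. Its constant does not depend on the degrees of the graph.

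**Fact 2:** For each $W$ there is $C_W$ with the following property. Draw a matching of a finite simple graph with probability proportional to the product of its edge weights, where all weights lie in $(0,W]$. Let $I_e$ indicate that edge $e$ is used. Then, for all real coefficients $a_e$,
$$\operatorname{Var}\Big(\sum_e a_eI_e\Big)\le C_W\sum_e a_e^2\,\mathbb E I_e .$$

The *randomized exponential time hypothesis* (rETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

**Fact 3** ([4], [14], [15]): Counting perfect matchings in $n$-vertex graphs of maximum degree three is #P-hard. Under rETH there is $c>0$ such that no bounded-error algorithm counts them in time $O(2^{cn})$.

The exponential bound is stated in [14], [15] for graphs with $O(n)$ edges. The degree is lowered in the usual way: replace a vertex by a path on three vertices, and divide its edges between the two ends. This preserves the number of perfect matchings, and a number of replacements linear in the number of edges suffices.

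## IV. Short Horizons

### A. Algorithm

In the mixture form, $p_k^t$ may have $(N+1)^{t-1}$ components, so we do not store it. Unrolling Step 3 gives
$$L^t_{jk}=\mathbb E\Big[g(y^j_t|X^k_t)\prod_{s<t}G^s_k(X^k_s)\Big],\tag{3}$$
where the expectation is over the unconditioned motion of target $k$.

At scan $t$, the algorithm estimates (3) by simulating trajectories, with its own earlier factors $\hat G_k^s$ in place of $G^s_k$. It validates with the estimates $\hat L$, runs MCMCDA to obtain $\hat\beta$, and defines $\hat G_k^t$ by (1) using $\hat L$ and $\hat\beta$. In the Gaussian form, it simply runs the usual moment recursion with $\hat\beta$.

We call an execution a *$\xi$-run* if each operation is accurate to within $\xi$, given the results of the earlier ones. Specifically:

- Each $\hat L^t_{jk}$ has error at most $\xi$.
- Each $(\hat\beta^t_{jk})_{j\ge0}$ is a probability vector, supported on $0$ and the validated indices, with $\ell_1$ error at most $\xi$.
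- In the Gaussian form, the initial and updated moments of each target have error at most $\xi$, and covariances are positive semidefinite.

### B. Analysis

Throughout this subsection, the filter is either the mixture form in any model of Section II-A or the Gaussian form in the planar model.

**Lemma 1:** There is a constant $C$, depending only on $\kappa$, $\delta$ and $\bar g$, with the following property. If an instance has margin $\gamma$ and $C^T\sqrt K\,\xi<\gamma$, then every $\xi$-run has the same validation graphs as the exact filter. All its likelihoods and association probabilities are within $C^T\sqrt K\,\xi$ of the exact ones.

**Theorem 1:** Fix $p_{\rm d},\lambda_{\rm f},\delta,\bar g$. Suppose that the priors and dynamics can be sampled, and $g$ evaluated, at unit cost. Then, on instances with margin $\gamma$, the filter can be approximated to within $\epsilon$ in time
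$$2^{O(T)}\operatorname{poly}(K,N,1/\gamma,1/\epsilon).$$
In the planar model, instances of size $S$ take $2^{O(T)}\operatorname{poly}(S,1/\epsilon)$ bit operations.

*Proof:* Take $\xi=\min(\epsilon,\gamma)/(2C^T\sqrt K)$. Each $\hat G_k^s$ lies between $0$ and $B=\max(1,\bar g/\delta)$. By Hoeffding's inequality, $O(B^{2T}\xi^{-2}\log(2KNT))$ trajectories per estimate make all likelihood estimates $\xi$-accurate with probability $5/6$.

As long as the run has been accurate, Lemma 1 keeps the validated likelihoods in $[\delta,\bar g+1]$. So Fact 1 applies at each scan, with $\xi_0=1/(6T)$. We obtain a $\xi$-run with probability $2/3$, and Lemma 1 bounds its error. In the planar model, all operations can be carried out to the required accuracy with polynomially many bits. ■

## V. Long Horizons

### A. Data Generated by the Model

We begin with a setting in which every calculation is exact. In a *cell model*, each target starts in a random cell of a finite set and moves by its own deterministic map. Each scan reports the cell of every target, without labels. Thus $p_{\rm d}=1$ and $\lambda_{\rm f}=0$. Every positive likelihood is validated, and Step 2 uses only perfect matchings, weighted by the products of their likelihoods.

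**Theorem 2:** There is an explicit family of cell models and horizons $T$ with the following two properties.

(a) Suppose a polynomial-time algorithm receives a model in the family and $T$ scans drawn from it. Suppose it estimates every $\beta^T_{jk}$ to within $0.4$, with probability at least $2/3$ over the data and its own coins. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.

(b) With probability at least $0.99$ over the data, rejection sampling draws from the exact Bayesian posterior in $O(1)$ expected simulations of the model.

*Proof:* Let $H$ be an $n\times n$ zero-one matrix with zero diagonal. Computing its permanent is #P-hard [4], since any square matrix $H'$ has the same permanent as $\left(\begin{smallmatrix}0&H'\\ I&0\end{smallmatrix}\right)$.

Let $\varepsilon=i/(1000n^3)$ for some $i\in\{0,\dots,n\}$. For $U\subseteq\{1,\dots,n\}$, let $Q_U$ be the principal submatrix of $I+\varepsilon H$ on $U$, and let $Z_U$ be its permanent. Fix $v\in U$ and put $\rho=Z_U/Z_{U-v}$. Since $1\le Z_{U-v}\le Z_U\le(1+n\varepsilon)^n\le2$, we have $\rho\in[1,2]$.

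For rational $w\in[1,2]$, define a *block* with the following targets.

- Each target $k\in U-v$ has a prior on the cells $U$ proportional to row $k$ of $Q_U$. After scan 1 it moves to a private cell and stays there.
- Target $v$ is stationary. Its prior is proportional to row $v$ of $Q_U$, extended by weight $1$ on a new cell $0$.
- Target $0$ is stationary. Its prior has weight $w$ on cell $v$ and weight $1$ on cell $0$.

The model consists of seven independent copies of the block on disjoint cells. JPDA treats these copies separately.

Call a block *good* if scan 1 reports each cell of $U\cup\{0\}$ once, and every later scan reports cells $v$ and $0$ once each. With probability at least $1-n^2\varepsilon\ge0.999$, no target of a given block uses an off-diagonal entry of $Q_U$. Conditionally on this event, the block is good with probability $1/2$. Hence some block is good with probability greater than $0.99$.

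Consider scan 1 of a good block. The matchings that put target $0$ in cell $0$ have total weight $Z_U$. Among these, the ones that put target $v$ in cell $v$ have weight $Z_{U-v}$. Every other matching puts target $0$ in cell $v$ and target $v$ in cell $0$, and these have total weight $wZ_{U-v}$. So, after the update, target $0$ has odds $\rho/w$ of cell $0$ against cell $v$, and target $v$ has odds $1/w$ of cell $v$ against cell $0$.

From scan 2 on, only two matchings are possible. Let $o_t$ be the odds at scan $t$ in favor of the one that puts target $0$ in cell $0$. Then $o_2=\rho/w^2$ and $o_{t+1}=o_t^2$, so
$$\log o_T=2^{T-2}\log(\rho/w^2).$$
If $|w-\sqrt\rho|\ge2^{-p}$ and $T=p+5$, then $|\log o_T|\ge8$. In that case an estimate with error $0.4$ tells us whether $w<\sqrt\rho$.

We can simulate the data ourselves and recognize a good block. The algorithm in (a) therefore makes this comparison correctly with probability at least $0.65$, and majority voting makes the error exponentially small. Bisection gives $\rho$ to any polynomial number of bits. Multiplying $n$ such ratios gives $\operatorname{per}(I+\varepsilon H)$ exactly, because it is an integer multiple of $(1000n^3)^{-n}$. The $n+1$ values of $\varepsilon$ determine this polynomial in $\varepsilon$, whose coefficient of $\varepsilon^n$ is $\operatorname{per}H$. This proves (a).

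For (b), with probability at least $0.993$ no block uses an off-diagonal entry. Given this event, each block has three possible data sequences, each of conditional probability at least $1/6$. The observed data then have probability at least $0.99\cdot6^{-7}$, and it suffices to simulate the model until they recur. ■

### B. A Fixed Linear-Gaussian Model

Theorem 2 lies outside the assumptions of Fact 1, and its two outcomes differ only by an exchange of labels. The main theorem has neither limitation, but it concerns worst-case data.

**Theorem 3:** There are constants $r,\lambda_{\rm f},\delta>0$ and $p_{\rm d}\in(0,1)$ such that the following hold in the planar model, for both forms of the filter.

(a) Approximating the filter to within $0.2$ is #P-hard under polynomial-time Turing reductions.

(b) Under rETH there is $c>0$ such that no algorithm does so in time $2^{cT}\operatorname{poly}(S)$ on all instances of size $S$.

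Both statements remain true if the algorithm need only estimate the label-free probability $\bar\beta^T_j$ of one given measurement.

The construction has two parts. Scan 1 compares a ratio of matching polynomials with a chosen number. The later scans amplify the comparison, using three targets and two sites. The outcome determines which site ends up with two of the targets.

Let $H$ be a graph of maximum degree three on an even number $n\ge2$ of vertices. For $U\subseteq V(H)$ and $\lambda\in[1,2]$, define a validation graph $\Gamma_U$ as follows. Its measurements are the vertices in $U$. Each edge of $H[U]$ contributes a target adjacent to its two endpoints. Targets of degree one are then added until every measurement has degree three. All edges have weight $\lambda$.

Let $Z_U(\lambda)$ be the total weight of the matchings of $\Gamma_U$. To compute it, let each measurement choose either nothing or one of its three targets. These choices form a matching unless some target is chosen twice. Inclusion-exclusion over the targets chosen twice gives
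$$Z_U(\lambda)=\sum_{\mathcal M\text{ a matching of }H[U]}(-\lambda^2)^{|\mathcal M|}(1+3\lambda)^{|U|-2|\mathcal M|}.\tag{4}$$
Thus $Z_{V(H)}$ is a polynomial of degree at most $n$, and $H$ has exactly $(-9)^{n/2}Z_{V(H)}(-1/3)$ perfect matchings.

Fix $v\in U$ and put $\rho=Z_U/Z_{U-v}$. Deleting measurement $v$ from $\Gamma_U$ leaves $\Gamma_{U-v}$ and some isolated targets. Each of the three neighbors of $v$ then has degree at most one, so it is unmatched with probability at least $1/(1+\lambda)$. Hence
$$2\le1+\frac{3\lambda}{1+\lambda}\le\rho\le1+3\lambda\le7 .$$

To realize $\Gamma_U$ in the plane, we use the fact that an ellipse can pick out any two points of a circle.

**Lemma 2:** Let $y,y'$ be points of a unit circle, possibly equal, and let $0<L\le1/10$. There is a Gaussian density $f$ such that:

1. its mean lies in the disc, and its covariance lies between $I/(4s)$ and $I/4$, where $s=O(\log(1/L))$;
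2. $f(y)=f(y')=L$;
3. $f(z)\le L\exp(-|z-y|^2|z-y'|^2/2)$ for every $z$ on the circle; and
4. $f(z)\le L/2$ whenever $z$ is at distance at least $2$ from the center.

Let $D$, $\kappa$ and $d$ be large integer constants, chosen in this order. Take $p_{\rm d}=1/2$ and $\lambda_{\rm f}=1/\kappa$, and set
$$r=\frac1\kappa,\qquad\delta=\frac1{2\kappa},\qquad A=(D,0),\qquad L_0=\frac3\pi e^{-3D^2}.$$
Given a comparison value $\sigma\in[2,7]$, we build the following instance.

*Measurements.* Take $n$ equally spaced points on the unit circle centered at $(D+1,0)$, one of them at $A$. Place the vertices of $U$ at distinct points among these, with $v$ at $A$. Scan 1 consists of these $|U|$ measurements and one more at $-A$. Every later scan has two measurements at $A$ and two at $-A$.

*Core targets.* Targets $1,2,3$ have zero drift and prior $\mathcal N(0,(1/6-r)I)$. Their likelihood at $\pm A$ in scan 1 is $L_0$. Their thresholds are $\delta^1=(1-n^{-4})L_0$ and $\delta^2=\delta^3=2L_0$.

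*Auxiliary targets.* For each target of $\Gamma_U$, apply Lemma 2 to its one or two neighbors, with $L=\lambda/\kappa$. Add one *comparison target* by applying Lemma 2 to the unit circle centered at $(-D-1,0)$, with $y=y'=-A$ and $L=(\sigma-1)/\kappa$. In each case the threshold is $(1-n^{-4})L$ and the drift is $(0,d)$. The prior is $f$ with its covariance reduced by $rI$, so that $f$ is the predicted measurement density. Since $s=O(\log\kappa)$, the prior covariance is at least $rI$ when $\kappa$ is large.

### C. Analysis

**Lemma 3:** The constants $D,\kappa,d$ and a constant $C$ can be chosen so that the following holds for both forms of the filter. The instance above has thresholds at least $\delta$ and margin $n^{-4}/C$. If $\sigma\ne\rho$, $T\ge C\log(30/|\sigma-\rho|)$, and $j$ is a measurement at $A$ in scan $T$, then
$$\begin{aligned}\sigma>\rho\ &\Longrightarrow\ \beta^T_{j1}\ge0.495\ \text{ and }\ \bar\beta^T_j\le0.505,\\ \sigma<\rho\ &\Longrightarrow\ \beta^T_{j1}\le0.005\ \text{ and }\ \bar\beta^T_j\ge0.99.\end{aligned}$$

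*Proof of Theorem 3:* We first make the instance rational. Raising the thresholds by less than half the margin does not affect the filter. Next, move the measurements and the parameters of the priors by at most $\xi$. The prior covariances are bounded below, so each prior changes by $O(\xi)$ in total variation. Each function $g(y^j_t|\cdot)$ changes uniformly by $O(\xi)$.

By (3), or by the moment recursion in the Gaussian form, the exact filter on the new instance is a $2^{O(T)}\xi$-run for the old one. By Lemma 1, rounding to $O(T+\log n)$ bits keeps the margin $\Omega(n^{-4})$ and changes the probabilities in Lemma 3 by less than $0.01$. The rounding may also be used to make coincident measurements distinct. The resulting instance has size $\operatorname{poly}(n,T)$ and is computable in polynomial time.

Let $p=11n$. By Lemma 3, with $T=O(n)$, an estimate of either $\beta^T_{j1}$ or $\bar\beta^T_j$ to within $0.2$ decides whether $\sigma>\rho$, provided that $|\sigma-\rho|\ge2^{-p}$. Bisection therefore finds $\rho$ to within $2^{1-p}$ with $O(n)$ queries, whatever answers are returned when $|\sigma-\rho|<2^{-p}$.

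Removing the vertices one at a time expresses $Z_{V(H)}(\lambda)$ as a product of $n$ such ratios. We thus obtain it with error at most $n8^n2^{1-p}$. Do this for $\lambda=1+i/n$, $i=0,\dots,n$, and evaluate the interpolating polynomial at $-1/3$. The absolute values of the Lagrange coefficients sum to at most
$$\sum_{i=0}^n\frac{(7/3)^n\,n^n}{i!\,(n-i)!}\le\Big(\frac{14e}3\Big)^n\le13^n .$$
By (4), we obtain the number of perfect matchings of $H$ with error at most $3^n\,13^n\,n8^n\,2^{1-11n}<1/2$, and hence exactly.

The reduction makes polynomially many queries, each with $T=O(n)$ and $S=\operatorname{poly}(n)$. A randomized algorithm can be made reliable on all of them by majority voting. Both (a) and (b) now follow from Fact 3. ■

The next three statements refer to the model of Theorem 3, in either form of the filter.

**Corollary 1:** The filter can be approximated in polynomial time on instances with $T=O(\log S)$. Under rETH, if $h(S)/\log S\to\infty$, no polynomial-time algorithm approximates it to within $0.2$ on all instances with $T\le h(S)$.

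*Proof:* The first statement is Theorem 1. For the second, pad the instances of the reduction to size $2^{c'n}$, where $c'>0$ is an arbitrarily small constant. They satisfy $T\le h(S)$ for large $n$, so a polynomial-time algorithm would contradict Fact 3. ■

**Corollary 2:** The association probabilities of the optimal Bayesian filter can be approximated to within $\epsilon$ in randomized time $\operatorname{poly}(S,1/\epsilon)$ with an NP oracle. Those of the JPDA filter cannot be so approximated, even for $\epsilon=0.2$, unless the polynomial hierarchy collapses.

*Proof:* A Bayesian association probability is a ratio of two sums over at most $(N+1)^{KT}$ association histories. The weight of a history is computed by $K$ Kalman filters. If the empty history is given weight one, every weight is at most $\max(1,\kappa\bar g)^{KT}$. Rounding the weights to polynomially many bits therefore changes the ratio negligibly, and after scaling it makes both sums #P functions. Stockmeyer's theorem [16] approximates every #P function to any inverse polynomial relative error, in randomized polynomial time with an NP oracle.

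The same ability for JPDA would give $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}$ by Theorem 3. Toda's theorem [17] states that $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$, so the hierarchy would collapse. ■

**Corollary 3:** There is $c>0$ such that, for all large $T$, there are two instances with seven targets, at most four measurements per scan and constant margin that have the following property. Run the MCMCDA filter with exact likelihoods. Let its estimates at scan 1 be any function of the states visited in a total of $n_{\rm mc}$ steps, in runs started from the empty matching. If it approximates the filter to within $0.2$ on both instances, then $n_{\rm mc}\ge2^{cT}/3$.

*Proof:* Take $n=2$, $U=\{v\}$ and $\lambda=1$, so that $\rho=4$. Let $\sigma=4\pm2^{-cT}$. For small $c$, Lemma 3 shows that no output is correct for both instances.

At scan 1, the two instances differ only in one edge weight, which is $3\pm2^{-cT}$. Their Metropolis acceptance probabilities thus differ by at most $2^{-cT}$. The two samplers can be coupled to visit the same states, except with probability $n_{\rm mc}2^{-cT}$.

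The comparison target validates nothing after scan 1, whatever estimates are used (see the Appendix). So, if the samplers agree at scan 1, the two executions can be coupled to give the same output. Success with probability $2/3$ on both instances requires $n_{\rm mc}2^{-cT}\ge1/3$. ■

## VI. Conclusions

We have shown that the polynomial-time guarantee for one JPDA update extends to logarithmically many updates, for fixed parameters and inverse polynomial margin. Under rETH, it extends no further for any algorithm. Over polynomially many scans, approximating the filter is #P-hard, while the Bayesian filter that it replaces can be approximated with an NP oracle. The extra difficulty is created by the projection onto independent marginals, which counts the same evidence repeatedly.

These results concern agreement with exact JPDA, and they do not say that a sampled filter tracks the targets less well. The hard linear-Gaussian instances are finely tuned, and our result for model-generated data uses designed finite-state models. The cost of following JPDA on data drawn from a fixed linear-Gaussian model remains open.

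## VII. Appendix

### A. Proof of Lemma 1

We first compare two weightings of the same validation graph, both bounded by $W$. Let their log-weights be $h$ and $\hat h$, with $|\hat h_{jk}-h_{jk}|\le\epsilon_k$. Let $q_k=\sum_{j\ge1}|\beta_{jk}(\hat h)-\beta_{jk}(h)|$, and let $s_{jk}$ be the signs of these differences.

The expectation of $F=\sum_{j,k}q_ks_{jk}I_{jk}$ increases by $\|q\|_2^2$ as we move from $h$ to $\hat h$. Along the segment between them, its derivative is
$$\operatorname{Cov}\Big(F,\ \sum_{j,k}(\hat h_{jk}-h_{jk})I_{jk}\Big)\le C_W\|q\|_2\|\epsilon\|_2 .$$
Here we used the Cauchy-Schwarz inequality, Fact 2, and $\sum_j\mathbb EI_{jk}\le1$. Hence $\|q\|_2\le C_W\|\epsilon\|_2$. Including the term $j=0$ at most doubles $q_k$.

Now put $\xi'=\sqrt K\xi$ and define
$$e_t^2=\sum_k\max_j|\hat L^t_{jk}-L^t_{jk}|^2,\qquad\Delta_t^2=\sum_k\Big(\sum_{j\ge0}|\hat\beta^t_{jk}-\beta^t_{jk}|\Big)^2 .$$
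Below, $C_1$ is a sufficiently large constant depending only on $\kappa,\delta,\bar g$. If $e_t<\gamma$, the graphs agree at scan $t$, and both sets of validated likelihoods lie in $[\delta,\bar g+1]$. The comparison above then gives
$$\Delta_t\le\xi'+C_1e_t.\tag{5}$$
We argue by induction on $t$, assuming that the graphs have agreed at all earlier scans.

*Mixture form.* Both $G_k^s$ and $\hat G_k^s$ lie in $[0,B]$, where $B=\max(1,\bar g/\delta)$. By (1),
$$\|\hat G^s_k-G^s_k\|_\infty\le B\sum_{j\ge0}|\hat\beta^s_{jk}-\beta^s_{jk}|+\frac{\bar g}{\delta^2}\max_j|\hat L^s_{jk}-L^s_{jk}| .$$
In (3), use the identity
$$\prod_{s<t}\hat G^s-\prod_{s<t}G^s=\sum_{s<t}\Big(\prod_{i<s}G^i\Big)(\hat G^s-G^s)\prod_{s<i<t}\hat G^i .$$
The product $\prod_{i<s}G^i$ has expectation one, because the exact update preserves total mass. Therefore
$$e_t\le\xi'+C_1\sum_{s<t}B^{t-s}(\Delta_s+e_s).\tag{6}$$

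*Gaussian form.* Let $z_t$ be the $\ell_2$ norm, over targets, of the errors in the predicted moments $(\mu,P)$. The Gaussian density with covariance $P+rI\succeq rI$ is uniformly Lipschitz in $(\mu,P)$. If a target validates nothing, its update merely translates $(\mu,P)$.

If a target validates a measurement, then $\det(P+rI)\le(2\pi\delta)^{-2}$. So $P$ and all validated innovations are bounded by a constant. On such a bounded set, the update is Lipschitz in $(\mu,P)$, and in the association probabilities with respect to $\ell_1$. Thus $z_1\le\xi'$ and, while $z_t\le1$,
$$e_t\le\xi'+C_1z_t,\qquad z_{t+1}\le C_1(z_t+\Delta_t+\xi').\tag{7}$$

Together with (5), either (6) or (7) bounds all errors at scan $t$ by $C^t\xi'$ for a suitable $C$. This is less than $\gamma\le1$, so the graphs agree at scan $t$ and the induction continues. ■

### B. Proof of Lemma 2

Choose coordinates centered on the circle so that the line through $y$ and $y'$ is $z_1=h$, with $h\in[0,1]$. If $y=y'$, use the tangent line. Put
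$$Q(z)=|z|^2-1+(z_1-h)^2=2(z_1-h/2)^2+z_2^2-(1-h^2/2).$$
Let $f$ be the density proportional to $e^{-sQ}$. It has mean $(h/2,0)$ and covariance $\operatorname{diag}(1/(4s),1/(2s))$. At $y$ and $y'$, where $Q=0$, its value is
$$\frac{\sqrt2\,s}{\pi}\,e^{-s(1-h^2/2)} .$$
This exceeds $1/10$ at $s=2$, decreases for $s\ge2$, and is at most $se^{-s/2}$. It therefore equals $L$ for a unique $s\ge2$, and $s=O(\log(1/L))$. With this choice, $f=Le^{-sQ}$.

A point $z$ of the unit circle is at distance $|z-y||z-y'|/2$ from the line, which gives item 3. Item 4 follows because $Q\ge3$ when $|z|\ge2$. ■

### C. Proof of Lemma 3

We need two more lemmas. The first describes the update of one core target, and the second describes the limiting dynamics of all three.

Fix $D\ge3$ and let $\eta=\sqrt r=\kappa^{-1/2}$. Except in Lemma 5, constants in $O(\cdot)$ may depend on $D$. They never depend on $\kappa$, the instance or the time.

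For a predicted law $p$, let $L^\pm(p)$ be its likelihoods at $\pm A$, and put
$$\theta(p)=\frac{L^+-L^-}{L^++L^-}.$$
For a function $f$, write $\check f(x)=f(-x)$ and $\|f\|_*=\|f\|_1+\|f\|_\infty+\|\nabla f\|_\infty$. Call $p$ *regular* if $L^\pm(p)\ge L_0$ and the appropriate condition below holds. We also define its *asymmetry* $\alpha(p)$.

- In the mixture form, we require $\|p\|_*\le5$, and set $\alpha(p)=\|p-\check p\|_*$.
- In the Gaussian form, with $p=\mathcal N(\mu,P)$, we require $|\mu|\le2D$ and $I/7\preceq P\preceq(D^2+2)I$, and set $\alpha(p)=|\mu|$.

For large $\kappa$, the prior of a core target is regular and has asymmetry zero. For the mixture and Gaussian forms respectively, define
$$\psi_D(m)=m\tanh D^2,\qquad\psi_D(m)=\tanh\frac{mD^2}{1+(1-m^2)D^2}.$$

**Lemma 4:** Let a regular law $p$ with zero drift be updated with total probabilities $\beta^\pm$ on measurements at $\pm A$, and probability $\beta^0=1-\beta^+-\beta^-=O(\eta)$ on no detection. Put $m=\beta^+-\beta^-$. For large $\kappa$, the next predicted law $p'$ is regular, $L^\pm(p')\ge4L_0$, and
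$$\alpha(p')=O\big(|m|+\eta\,\alpha(p)\big),\qquad\theta(p')=\psi_D(m)+O\big(\eta(|m|+\alpha(p))\big).$$

*Proof:* Write $\alpha=\alpha(p)$, and let $\phi_s$ be the density of $\mathcal N(0,sI)$.

*Mixture form.* We have $L^\pm=\int\phi_r(z)\,p(\pm(A+z))\,dz$. Put $f_\pm(z)=p(\pm(A+z))/L^\pm-1$. The function $p$ is $5$-Lipschitz, $p-\check p$ is $\alpha$-Lipschitz, and $|L^+-L^-|\le\alpha$. Hence
$$f_\pm(z)=O(|z|+\eta),\qquad f_+(z)-f_-(z)=O\big((|z|+\eta)\alpha\big).$$
The updated density is $q+E$, where
$$\begin{aligned}q(x)&=\tfrac{1+m}2\phi_r(x-A)+\tfrac{1-m}2\phi_r(x+A),\\ E(x)&=\beta^0\big[p(x)-\tfrac12\phi_r(x-A)-\tfrac12\phi_r(x+A)\big]\\&\quad+\beta^+(\phi_rf_+)(x-A)+\beta^-(\phi_rf_-)(-x-A).\end{aligned}$$
It follows that $\|E\|_1=O(\eta)$ and
$$\|E-\check E\|_1\le\beta^0\alpha+2\|\phi_r(\beta^+f_+-\beta^-f_-)\|_1=O\big(\eta(|m|+\alpha)\big).$$

Now $p'=\phi_1*(q+E)$, and $\|\phi_1*f\|_*\le2\|f\|_1$ for every integrable $f$. This gives $\|p'\|_*\le2$ and the bound on $\alpha(p')$. Moreover,
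$$\begin{aligned}L^+(p')+L^-(p')&=\phi_1(0)+\phi_1(2A)+O(\eta),\\ L^+(p')-L^-(p')&=m\big(\phi_1(0)-\phi_1(2A)\big)+O\big(\eta(|m|+\alpha)\big).\end{aligned}$$
Dividing gives the formula for $\theta(p')$.

*Gaussian form.* The Kalman gain is $\mathsf K=P(P+rI)^{-1}=I+O(r)$. The new moments are
$$\begin{aligned}\mu'&=m\mathsf KA+\big(I-(1-\beta^0)\mathsf K\big)\mu=mA+O\big(\eta(|m|+\alpha)\big),\\ P'&=I+(1-m^2)AA^{\mathsf T}+O(\eta).\end{aligned}$$
These satisfy the bounds required for regularity. Since $\theta(p')=\tanh\big(A^{\mathsf T}(P'+rI)^{-1}\mu'\big)$, both estimates follow.

In either form,
$$L^\pm(p')\ge\frac{e^{-2D^2}}{2\pi\sqrt{1+D^2}}-O(\eta).$$
For $D\ge3$ and large $\kappa$, this is at least $4L_0$. ■

Next consider three independent signs with means $a,-b,-b$, conditioned not to be all equal. Summing over the six remaining patterns shows that their means become $a',-b',-b'$, where
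$$(a',b')=M(a,b):=\Big(a+\frac{2b(1-a^2)}{3+2ab-b^2},\ \ b+\frac{(a-b)(1-b^2)}{3+2ab-b^2}\Big).\tag{8}$$
For such pairs, $|\cdot|$ denotes the $\ell_1$ norm, and inequalities are coordinatewise.

**Lemma 5:** Let $\psi:[0,1]\to[0,1]$ be continuous, with $\psi(m)\ge m$ and $\psi(m)=m+O(m^3)$. Put $\Phi(a,b)=M(\psi(a),\psi(b))$. There are $\zeta,C>0$, depending only on $\psi$, with the following property. Suppose that $u_t\in[-1,1]^2$, that $u_1=(a,0)$ with $a>0$, and that
$$|u_{t+1}-\Phi(u_t)|\le\zeta\max_{s\le t}|u_s|\qquad\text{whenever }u_t\in[0,1]^2.\tag{9}$$
Then $u_t\in[0.99,1]^2$ for all $t\ge C\log(2/a)$.

*Proof:* In terms of the odds $x=(1+a)/(1-a)$ and $z=(1+b)/(1-b)$, the map $M$ is
$$x'=\frac{xz(z+2)}{2z+1},\qquad z'=\frac{z(xz+x+1)}{xz+z+1}.$$
Both expressions increase in $x$ and in $z$. So $M$ is an order-preserving map of $[0,1]^2$ into itself.

For $e\in(0,1]$, equation (8) gives $M(e,e)\ge(e,e)$. The iterates of $(e,e)$ therefore increase to a fixed point, and by (8) the only fixed point with $b>0$ is $(1,1)$. Since $\Phi\ge M$, the map $\Phi$ preserves each square $[e,1]^2$, and its iterates converge to $(1,1)$ uniformly on that square.

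Near zero, $\Phi(u)=Ju+O(|u|^3)$, where
$$J=\begin{pmatrix}1&2/3\\1/3&2/3\end{pmatrix}.$$
Every entry of $J$ is at least $1/3$, and both column sums are $4/3$. Choose $c\in(0,1/2)$ such that $|\Phi(u)-Ju|\le|u|/20$ whenever $u\ge0$ and $|u|\le c$. Let $\zeta\le\min(1/20,c/8)$.

By induction, until the first time that $|u_t|>c$, we have
$$1.2\,|u_t|\le|u_{t+1}|\le1.5\,|u_t|,$$
and both coordinates of $u_{t+1}$ are at least $|u_t|/5$. So, if $a\le c$, the sequence enters $\mathcal Q=[c/8,1]^2$ within $O(\log(2/a))$ steps. If $a>c$, then $\Phi(u_1)\ge M(c,0)=(c,c/3)$, and $u_2\in\mathcal Q$.

Choose $i_0\geq1$ such that $\Phi^i(\mathcal Q)\subseteq[0.995,1]^2$ for all $i\ge i_0$. The error in (9) is at most $2\zeta$. By uniform continuity, if $\zeta$ is small enough, a sequence that starts in $\mathcal Q$ stays within $\min(c/8,0.005)$ of the exact orbit for $2i_0$ steps. In particular, it stays in $[0,1]^2$, and it lies in $[0.99,1]^2\subseteq\mathcal Q$ from step $i_0$ to step $2i_0$. Restarting this argument every $i_0$ steps proves the lemma. ■

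We now prove Lemma 3.

*The first scan.* Distinct measurements on the circle are at least $4/n$ apart. By Lemma 2, an auxiliary target has likelihood $L$ at its intended neighbors. At every other measurement its likelihood is at most
$$L\max\big(e^{-128/n^4},\,1/2\big)\le(1-2n^{-4})L .$$
A measurement $y\ne A$ on the circle satisfies $|y|^2=D^2+(D+1)|y-A|^2\ge D^2+16/n^2$. The likelihood of a core target there is at most $L_0e^{-48/n^2}\le(1-2n^{-4})L_0$.

The validation graph thus consists of $\Gamma_U$, an edge of weight $\sigma-1$ from the comparison target to $-A$, and edges of weight $\ell_0=\kappa L_0$ from target 1 to $\pm A$. Targets 2 and 3 validate nothing. For large $\kappa$, all thresholds are at least $\delta$, and the margin at this scan is at least $n^{-4}/\kappa$.

The matchings in which target 1 is unmatched, matched to $A$, or matched to $-A$ have total weights $\sigma Z_U$, $\ell_0\sigma Z_{U-v}$ and $\ell_0Z_U$, respectively. So, for target 1, we have $\beta^0=O(1/\kappa)$ and
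$$\beta^+-\beta^-=\frac{\sigma-\rho}{\sigma+\rho+\sigma\rho/\ell_0}.\tag{10}$$
When $\ell_0\ge49$, this has the sign of $\sigma-\rho$ and absolute value at least $|\sigma-\rho|/15$.

Lemma 4 applies to target 1. Targets 2 and 3 arrive at scan 2 with law $\mathcal N(0,(7/6-r)I)$. This law is regular and symmetric, and it has $L^\pm\ge4L_0$.

*The auxiliary targets leave.* Whatever association probabilities are used at scan 1, the updated law of an auxiliary target is a Gaussian or a mixture of Gaussians, with means and covariances bounded by a constant. If it is not updated again, its likelihood at $\pm A$ in scan $t\ge2$ is at most
$$\exp\Big(-\frac{((t-1)d-C_2)^2}{2(t+C_2)}\Big),$$
where $C_2$ is a constant and $d\ge C_2$. For a large enough constant $d$, this is at most $\delta/2$ for all $t\ge2$. By induction, the auxiliary targets never validate another measurement.

*The later scans.* Suppose that, at a scan $t\ge2$, all three core laws are regular with $L^\pm\ge4L_0$. Then each core target validates all four measurements, with constant margin. Targets 2 and 3 have the same law.

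Put $\ell_k=\kappa(L_k^++L_k^-)/2\ge\kappa L_0$, so that the edges of target $k$ have weights $\ell_k(1\pm\theta_k)$. Divide the weight of each matching by $\ell_1\ell_2\ell_3$. A matched target then contributes a factor $1\pm\theta_k$, and an unmatched target contributes $1/\ell_k$.

Let $m_k=\beta_k^+-\beta_k^-$. It is a rational function of $\theta=(\theta_1,\theta_2,\theta_3)$ and the numbers $1/\ell_i$. Regularity keeps each $|\theta_k|$ bounded away from one, so the denominator is bounded below in terms of $D$. In particular, $\beta^0_k=O(1/\kappa)$.

Setting every $1/\ell_i$ to zero leaves the matchings that cover all three targets. Each nonconstant pattern of sites arises from exactly four of these, which is the situation described by (8). Since $m_k$ is odd in $\theta$, its derivatives with respect to the $1/\ell_i$ are $O(|\theta|)$. Hence
$$(m_1,-m_2)=M(\theta_1,-\theta_2)+O(|\theta|/\kappa).\tag{11}$$
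Lemma 4 now shows that the laws at the next scan are again regular, with $L^\pm\ge4L_0$. By induction this holds at every scan, which proves the statement about the margin.

*Amplification.* Let $u_t$ be the value of $(m_1,-m_2)$ at scan $t$. The first coordinate of $u_1$ is (10), and the second is zero. For small $\eta$, the first estimate of Lemma 4 shows inductively that all three asymmetries at scan $t+1$ are $O(\max_{s\le t}|u_s|)$. The second estimate and (11) then give
$$u_{t+1}=M(\psi_D(u_t))+O\big(\eta\max_{s\le t}|u_s|\big),\tag{12}$$
where $\psi_D$ acts on each coordinate.

Let $\psi(m)=m$ in the mixture form. In the Gaussian form, let $\psi(m)=\tanh(m/(1-m^2))$, with $\psi(1)=1$. Both functions satisfy the hypotheses of Lemma 5, since $\operatorname{artanh}m\le m/(1-m^2)$. Let $\zeta$ be a constant that works for both.

As $D\to\infty$, the continuous functions $\psi_D(m)/m$ increase to the continuous function $\psi(m)/m$ on $[0,1]$. By Dini's theorem, the convergence is uniform. Since $M$ is Lipschitz on $[0,1]^2$, we can fix $D$ such that
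$$|M(\psi_D(u))-\Phi(u)|\le\frac\zeta2|u|\qquad\text{for all }u\in[0,1]^2 .$$
Next fix $\kappa$ large enough for all the preceding requirements, and so that the error in (12) is at most $(\zeta/2)\max_{s\le t}|u_s|$. Finally, fix $d$. Then (9) holds for $u_t$. It also holds for $-u_t$, because $M$ and $\psi_D$ are odd.

Suppose that $\sigma>\rho$. By (10) and Lemma 5, for $T\ge C\log(30/|\sigma-\rho|)$ we have $m_1\ge0.99$ and $m_2=m_3\le-0.99$ at scan $T$. Hence $\beta_1^+\ge0.99$ and $\beta_2^+=\beta_3^+\le0.005$. The two measurements at $A$ share these probabilities equally, so $\beta^T_{j1}\ge0.495$ and $\bar\beta^T_j\le0.505$.

If $\sigma<\rho$, the same argument applied to $-u_t$ gives $\beta_1^+\le0.005$ and $\beta_2^+=\beta_3^+\ge0.99$. Hence $\beta^T_{j1}\le0.005$ and $\bar\beta^T_j\ge0.99$. ■
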